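# EVERY POLYNOMIAL SIZE LINEAR RELAXATION OF WEIGHTED CENTROID SELECTION HAS WORST CASE GAP $2^{N^{1-o(1)}}$

Claude

*Autonomous unpublished manuscript*

A centroid based nearest neighbor classifier keeps a subset of the training compounds that classifies all of them correctly. Dao *et al.* find such a subset by solving a linear program and keeping every compound of positive value. We ask whether a stronger program would allow a reasonable rounding threshold, or a reasonable integrality gap when compounds have costs. On $N$ compounds, their programs allow threshold $2^{-N}$ and have gap at most $2^N$. We show that the exponent is optimal up to polylogarithmic factors. For every Minkowski distance we construct two-class training sets in three dimensions on which every polynomial size linear relaxation has gap at least $2^{N/\mathrm{polylog}\,N}$ for some zero-one costs. The relaxation may use extra variables and arbitrary real coefficients. It may depend on the training set in any way, but not on the costs. For semidefinite relaxations of size $2^{N^\gamma}$ we prove a gap of $2^{N^\gamma}$, where $\gamma>0$ is a small constant. No complexity assumption is used.

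## 1. INTRODUCTION

In structure-activity modeling, a molecule is represented by an array of descriptors, and its bioactivity is often predicted from its nearest training compound under a Minkowski distance $L_p$. Prediction is faster if only some of the compounds, called centroids, are kept. A set of centroids is *consistent* if every training point has a point of its own class among its nearest centroids.

**Centroid selection.** The search for small consistent sets goes back to Hart [1], and Wilfong [2] proved it NP-hard. Dao *et al.* [3] call it the Combinatorial Centroid Selection (CCS) problem and prove logarithmic inapproximability for two classes in general metrics. Gottlieb *et al.* [4] prove stronger hardness by way of the weighted problem, in which each point has a cost.

**Linear programs for CCS.** The method of [3] relaxes an integer program and keeps the points whose value exceeds a threshold. Its authors observe that the basic relaxation has useless, thinly spread solutions. They strengthen it with fixed size neighborhood constraints and prove that threshold zero preserves consistency. Threshold zero gives no control of the cost, whereas a threshold $\tau$ gives cost at most $1/\tau$ times the fractional cost. It is therefore natural to ask how large further strengthening can make $\tau$.

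**Lower bounds for relaxations.** For the related problem of minimum monotone satisfying assignment, Chlamtáč *et al.* [5] sketch a gap of $N^{1-\epsilon}$ for one hierarchy of relaxations. For arbitrary relaxations, exponential or weakly exponential size bounds are known at constant approximation factors for constraint satisfaction. The linear case is due to Kothari *et al.* [6], and the semidefinite case to Kothari and Lin [7], following Lee *et al.* [8]. Such bounds are also known at polynomial factors, for cliques [9] and for minimum cost matroid bases [10].

Exponentially small quantities appear in two works close to ours. Hrubeš [11] shows that a small monotone circuit gives a small linear relaxation with some positive, possibly tiny, margin. Göös *et al.* [12] show that low degree Sherali–Adams proofs need coefficients $\exp(N^{\Omega(1)})$ to prove that an acyclic graph has a sink. They ask for communication analogues of their separations.

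**Our contributions.** A *relaxation* for a training set is a convex set $K$ of nonnegative vectors, indexed by the points, that contains the indicator vector of every consistent set. It is *linear of size $r$* if it is an affine image of a polyhedron given by $r$ inequalities and any number of equations. It is *semidefinite of size $r$* if it is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite (PSD) matrices. A set $Q$ of points is *blocking* if it meets every consistent set. We write $\delta(Q)=\sum_{X\in Q}\delta(X)$.

There are absolute constants $c$ and $s_0$ such that the following hold for all $p\in[1,\infty]$ and all integers $s\ge s_0$.

**Theorem 1.1.** *Let $s^c\le N\le 2^s$. There is a two-class training set of at most $N$ points in $(\mathbb R^3,L_p)$ such that, for every linear relaxation $K$ of size at most $2^s$, some blocking set $Q$ and some $\delta\in K$ satisfy*
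$$\delta(Q)\le 2^{-N/s^c}.$$

**Theorem 1.2.** *There is a two-class training set of at most $s^c$ points in $(\mathbb R^3,L_p)$ such that, for every semidefinite relaxation $K$ of size at most $2^s$, some blocking set $Q$ and some $\delta\in K$ satisfy $\delta(Q)\le 2^{-s}$.*

Give cost 1 to the points of $Q$ and cost 0 to the rest. Every consistent set then costs at least 1, so the integrality gap is at least the reciprocal of the stated bound. Moreover, rounding $\delta$ at any larger threshold misses $Q$, so the result does not even contain a consistent set. With $s=\lceil\log_2^2N\rceil$, Theorem 1.1 covers all polynomial size linear programs and gives gap $2^{N/\mathrm{polylog}\,N}$. Lemma 2.1 shows that the programs of [3] already achieve $2^N$.

Costs must vary in any result of this kind. For a single objective, such as the number of centroids, one inequality stating the optimum closes the gap.

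We start from the staged graph argument of [12] and the pointer encoding of Raz and McKenzie [13]. The usual transfer of such arguments to arbitrary linear programs [6, 14] has an additive error that is exponentially small only in the degree. For polynomial size programs our degree is polylogarithmic, so this error is far too large. The main new steps are a correction that cancels the relevant errors exactly (Lemma 2.4), and an induction that applies it one stage at a time.

## 2. Methods

Points of the same class are *friends*, and points of different classes are *enemies*. Each point is its own friend. For an enemy $Y$ of $X$, let $\mathrm{ball}(X,Y)$ be the set of friends of $X$ that are no farther from $X$ than $Y$ is. The basic relaxation of [3], for classes $C_1,C_2$, is
$$\delta(\mathrm{ball}(X,Y))\ge\delta(Y)\ \text{ for all enemies }X,Y,\qquad \delta(C_1),\delta(C_2)\ge1,\qquad 0\le\delta\le1. \tag{1}$$
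The fixed size neighborhood version amounts to adding $\delta(\mathrm{ball}(X,Y))\ge1$ when $Y$ is the $T$-th nearest enemy of $X$.

Call a consistent set *tame* if, for every point, all its nearest centroids are friends and are closer than its fourth nearest enemy. Our proofs use only that $K$ contains the tame sets. They therefore cover the neighborhood version for every $T\ge4$, and also the convention in which ties count as errors.

**Lemma 2.1.** *If $\delta$ satisfies (1) on $N$ points, then $\{X:\delta(X)\ge2^{-N}\}$ contains a consistent set. Hence (1) has gap at most $2^N$ for all nonnegative costs.*

**Proof.** Delete the points of value below $2^{-N}$ one at a time. Then, while some training point $X$ has no friend among its nearest remaining points, delete one such nearest point $Y$. All of $\mathrm{ball}(X,Y)$ has already been deleted, so $\delta(Y)$ is at most the value deleted so far. By induction, $k$ deletions remove value at most $(2^k-1)2^{-N}<1$. Thus neither class is exhausted, and the process ends with a consistent set. □

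The second phase never deletes a member of a consistent set contained in its starting set. Running it on the $j$ cheapest points, for the least $j$ that succeeds, therefore gives an $N$-approximation. So the gaps in our theorems are far worse than the ratio of a simple combinatorial algorithm.

**Pointers and Tables.** Fix integers $n\ge100$, $t\ge4$, an even $d$ with $2t\le d\le n$, and $m=n^{10}$. Give $\Omega=[m]^n$ the uniform probability measure. Norms and inner products of functions on $\Omega$ refer to this measure.

A *table* is a matrix $y\in\{0,1\}^{n\times m}$, and random tables are uniform. For $x\in\Omega$ put $y_x=(y(v,x_v))_{v\in[n]}$. Write $\chi_J(z)=(-1)^{\sum_{v\in J}z_v}$. For a signed measure $P$ on $\{0,1\}^n$, let $P(g)$ be the integral of $g$, and define
$$P_y(x)=2^nP(\{y_x\})=\sum_JP(\chi_J)\chi_J(y_x).$$

Each coordinate is assigned a coordinate called its *head*, and heads are their own heads. A set of coordinates is *full* if it contains the heads of its members. A *cube* $\alpha\subseteq\Omega$ is obtained by fixing a full set $I$ of at most $t$ coordinates. There are at most $(nm+1)^t$ cubes. On $\alpha$, the restriction of $y_x$ to $I$ is a fixed partial assignment, denoted $y(\alpha)$.

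A *piece* on $\alpha$ is a function $f\ge0$ supported in $\alpha$ such that
$$\|f\|_\infty\le m^t\|f\|_1,\qquad \langle f,\mathbf 1[x_J=\beta]\rangle\le(4/m)^{|J|}\|f\|_1$$
for all $J$ disjoint from $I$ and all $\beta\in[m]^J$. The next two lemmas adapt the blockwise density technique of [14, 15].

**Lemma 2.2.** *Every function $F\ge0$ on $\Omega$ is a sum of pieces, one on each cube, and a nonnegative remainder whose support has measure less than $2^{-t}$.*

**Proof.** The pieces on a cube form a closed convex cone. By compactness, choose one on each cube so that their sum is at most $F$ and has the largest possible integral. Suppose the support $W$ of the remainder has measure at least $2^{-t}$.

Choose a full set $I$, of any size, and values $\beta_0$ maximizing $(m/2)^{|I|}\Pr_{x\in W}[x_I=\beta_0]$. The maximum is at least 1 and at most $2^{t-|I|}$. Thus $|I|\le t$, and the resulting cube $\alpha$ meets $W$ in measure at least $m^{-t}$.

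For $J$ disjoint from $I$, the smallest full set containing $I\cup J$ has $j\le2|J|$ new coordinates. By maximality, each assignment to them has probability at most $(2/m)^j$ in $W\cap\alpha$. Summing over those outside $J$ gives the bound $(4/m)^{|J|}$. So $\mathbf 1_{W\cap\alpha}$ is a piece, and a small multiple of it can be added, a contradiction. □

**Lemma 2.3.** *Let $f$ be a piece on a cube $\alpha$ that fixes $I$. With probability at least $1-2^{-n^7}$ over $y$, every nonnegative measure $P$ satisfies*
$$\tfrac12b\le\langle P_y,f\rangle\le\tfrac32b,\qquad\text{where } b=2^{|I|}P(\mathbf 1_{y(\alpha)})\|f\|_1 .$$

**Proof.** Assume $\|f\|_1=1$. For nonempty $J$ disjoint from $I$, the polynomial $\phi_J(y)=\mathbb E_x f(x)\chi_J(y_x)$ has degree $|J|$ and second moment at most $(4/m)^{|J|}$. Bonami's inequality [16] states that $\|\phi\|_q\le(q-1)^{\deg\phi/2}\|\phi\|_2$ for $q\ge2$. With $q=n^7$ it gives
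$$\Big\|\sum_J|\phi_J|\Big\|_q\le(1+2n^{-3/2})^n-1<\tfrac14 .$$
Hence $\sum_J|\phi_J|\le1/2$ except with probability $2^{-q}$. In that case, draw $x$ with density $f$. By Fourier inversion, $y_x$ equals each extension of $y(\alpha)$ with probability between $\frac12$ and $\frac32$ times $2^{|I|-n}$. Summing against $P$ proves the claim. □

**Exact Cancellation.** Let $Z$ be a signed measure of total variation at most 3. Write $Z_y=Z'_y+Z''_y$, where $Z'_y$ collects the terms with $|J|\le d$. A partial assignment $\sigma$ is *null for $Z$* if $Z(\mathbf 1_\sigma g)=0$ for all $g$ of degree at most $d/2$.

Part (b) below says that a tiny change makes $Z_y$ exactly orthogonal to given functions supported on null cubes. This holds however close those functions are to being linearly dependent. Part (a) is a pattern matrix estimate [17], and the rank count in (b) follows work on monotone span programs [18].

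**Lemma 2.4.** *(a) Every $f$ satisfies $\mathbb E_y\langle Z''_y,f\rangle^2\le9m^{-d/2}\|f\|_2^2$.*

*(b) Let $f_1,\dots,f_R$ be any functions supported in cubes $\alpha_1,\dots,\alpha_R$. Let $h_y$ be the orthogonal projection of $Z_y$ onto the span of those $f_k$ for which $y(\alpha_k)$ is null for $Z$. Then $\mathbb E_y\|h_y\|_2^2\le36Rm^{-d/4}$.*

**Proof.** Distinct pairs $(J,x_J)$ give distinct characters $y\mapsto\chi_J(y_x)$. The expectation in (a) is therefore
$$\sum_{|J|>d}Z(\chi_J)^2\sum_\beta\langle f,\mathbf 1[x_J=\beta]\rangle^2\le9\|f\|_2^2\sum_{|J|>d}m^{-|J|}\le9m^{-d/2}\|f\|_2^2 .$$

For (b), let $h'_y$ and $h''_y$ be the projections of $Z'_y$ and $Z''_y$. Applying (a) to an orthonormal basis of the span of all the $f_k$ gives $\mathbb E\|h''_y\|_2^2\le9Rm^{-d/2}$.

Put $\theta=\mathbb E\|h'_y\|_2^2$, $D=\sum_{|J|\le d}Z(\chi_J)\chi_J$ and $\chi=\chi_{[n]}$. Then $|D|\le3n^d$. Consider the $\Omega\times\Omega$ matrix
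$$H(x,x')=\mathbb E_y\big[h'_y(x)\,D(y_x)\,\chi(y_x)\,\chi(y_{x'})\big].$$
Since $\langle h'_y,Z'_y\rangle=\|h'_y\|_2^2$, its trace is $m^n\theta$. The functions $y\mapsto\chi(y_{x'})$ are orthonormal, so Bessel's inequality in each row gives $\|H\|_F^2\le9n^{2d}m^n\theta$.

We next bound the rank. If $y(\alpha_k)$ is null, the restriction of $D$ to this partial assignment has no Fourier terms of degree at most $d/2$. Here we use $t+d/2\le d$. Multiplication by $\chi$ complements Fourier supports, so each term of the restricted $D\chi$ omits more than $d/2$ coordinates.

Thus, for every $y$, the function $x\mapsto h'_y(x)D(y_x)\chi(y_x)$ lies in the span of the products $f_kg$, where $g$ ignores some $d/2$ coordinates of $x$. This span does not depend on $y$, so it contains every column of $H$. Hence $\operatorname{rank}H\le Rn^{d/2}m^{n-d/2}$.

Now $(\operatorname{Tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$ gives $\theta\le9Rn^{5d/2}m^{-d/2}=9Rm^{-d/4}$. Combining the two parts proves (b). □

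**Semidefinite Factorizations.** The last tool is used only for Theorem 1.2. It belongs to the line of work in [7, 8], and we claim no priority for it. We give a proof because we need an exponentially small error. The entropy step is Nayak's argument for random access codes [19], and the rescaling is in the spirit of [20].

We use two standard facts, with natural logarithms. Conditional von Neumann entropy is subadditive [21]. The relative entropy of states $\rho,\sigma$ is at least $-2\ln\operatorname{Tr}\sqrt\rho\sqrt\sigma$, and hence at least $\|\sqrt\rho-\sqrt\sigma\|_F^2$ [22].

**Lemma 2.5.** *Let $\ell$ be sufficiently large, $m\ge\ell^5$ and $r\le2^\ell$. Suppose $f:\{0,1\}^\ell\to[0,F]$ satisfies $f(y_x)=\operatorname{Tr}(U_xV_y)$ for all $x\in[m]^\ell$ and $y\in\{0,1\}^{\ell\times m}$, with $U_x,V_y$ real PSD of order $r$. Then for every $k$, some sum of squares of polynomials of degree at most $k$ is within $3rF2^{-k}$ of $f$ everywhere.*

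**Proof.** Restrict to the span of the ranges of the $V_y$, which can only reduce $r$. Choose a convex combination $\bar V$ of them with maximum determinant. Optimality gives $\operatorname{Tr}(\bar V^{-1}V_y)\le r$. After a change of basis making $\bar V=I/r$, we have $\operatorname{Tr}V_y\le1$ and $\operatorname{Tr}U_x\le rF$.

First consider a PSD-valued function $\Gamma$ of one row $\eta\in\{0,1\}^m$, of order at most $R$ and trace at most $\tau$. Put $\bar\Gamma=\mathbb E\Gamma$, $\theta=\operatorname{Tr}\bar\Gamma$, and
$$\Gamma_{a,b}=\mathbb E[\Gamma\mid\eta_a=b],\qquad C_a^\pm=\tfrac12\big(\sqrt{\Gamma_{a,0}}\pm\sqrt{\Gamma_{a,1}}\big).$$
We claim
$$\sum_a\|C_a^-\|_F^2\le\theta\ln(R\tau/\theta)\le\theta\ln(R\tau)+1. \tag{2}$$
For the first inequality, scale so that $\theta=1$. In the state $\bigoplus_\eta2^{-m}\Gamma(\eta)$, the entropy of $\eta$ conditioned on the matrix register is at least $m\ln2-\ln(R\tau)$. By subadditivity, the amounts by which the conditional entropies of the bits fall short of $\ln2$ sum to at most $\ln(R\tau)$. The $a$-th amount is the relative entropy of $\frac12(\Gamma_{a,0}\oplus\Gamma_{a,1})$ with respect to $\frac12(\bar\Gamma\oplus\bar\Gamma)$. It is at least $\frac12\sum_b\|\sqrt{\Gamma_{a,b}}-\sqrt{\bar\Gamma}\|_F^2\ge\|C_a^-\|_F^2$. This proves (2).

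Put $\kappa=4\ell$. Starting with $\Gamma=V_y$, eliminate the rows of $y$ in turn. At row $v$, hold the earlier pointers and later rows fixed, set $a=x_v$, and replace $\Gamma$ by the Gram matrix of the block row $[\,C_a^+\ \ \sqrt\kappa\,C_a^-\,]$. This doubles the order and gives trace $\theta+(\kappa-1)\|C_a^-\|_F^2\le\kappa\theta$. So we may take $R=4^\ell$ and $\tau=\kappa^\ell$ throughout.

Average over uniform pointers and the remaining rows. By (2), while the mean trace is at most 2, one step increases it by at most $\kappa(2\ln(R\tau)+1)/m\le1/\ell$. Hence some $x$ gives a final matrix of trace at most 2.

Write that matrix as the Gram matrix of blocks $C_J$, $J\subseteq[\ell]$, each with $r$ columns, where $J$ records the steps at which the second block was taken. Applying $(C_a^++(-1)^bC_a^-)^2=\Gamma_{a,b}$ at each step gives
$$f(z)=\operatorname{Tr}\big(U_x\,\mathbb E[V_y\mid y_x=z]\big)=\Big\|\sum_J\kappa^{-|J|/2}\chi_J(z)\,C_JU_x^{1/2}\Big\|_F^2 .$$
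By Cauchy–Schwarz, the sum of the terms with $|J|>k$ has norm at most $(2rF\sum_{j>k}4^{-j})^{1/2}\le\sqrt{rF}\,2^{-k}$. Dropping them changes the squared norm by at most $3rF2^{-k}$. □

## 3. Data Sets

We build the hard training sets from rule systems. A *rule system* has a set of items, one of which is the *root*, and rules $e\Rightarrow F$, where $e$ is an item and $F$ is a nonempty set of items. A set of items is *closed* if it contains the root and, for each rule $e\Rightarrow F$, meets $F$ whenever it contains $e$.

**Three descriptors suffice.** Suppose the items form $L$ groups, with the root in the first. A rule $e\Rightarrow F$ belongs to the group of $e$, and we require $F$ to lie in that group and the next. Suppose that in each group the number of items plus the total length of the rules is at most $M$.

**Lemma 3.1.** *For every $p\in[1,\infty]$ there is a two-class training set of $O(LM^2)$ points in $(\mathbb R^3,L_p)$, with a distinct point $X_e$ for each item, such that $\{e:X_e\in S\}$ is closed for every consistent $S$. Every closed set arises in this way from a tame $S$.*

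**Proof.** Discard rules with $e\in F$, and split long rules into binary ones using new items. Replace each binary rule $e\Rightarrow\{f,g\}$ by
$$e\Rightarrow e',\qquad e'\Rightarrow\{f',g'\},\qquad f'\Rightarrow f,\qquad g'\Rightarrow g,$$
with three new items in the group of $e$. The new closed sets restrict to exactly the old ones, and groups still have size $O(M)$. Number the items and the rules group by group, keeping each triple $f',e',g'$ consecutive.

*Coordinates.* We write $(a,b,c)$ for coordinates in the standard basis if $p<\infty$, and in the basis $(1,-1,0),(1,0,-1),(1,1,1)$ if $p=\infty$. The basis vectors have norm 1, and $\|(a,b,0)\|\ge\max(|a|,|b|)$. For a small $\eta\in(0,0.1]$ depending on $p$,
$$\|(a,b,c)\|>1+4\eta\quad\text{if }\max(|a|,|b|)\ge5/6\text{ and }|c|\ge1. \tag{3}$$
This is clear for $p<\infty$. For $p=\infty$, the numbers $a+b,-a,-b$ sum to zero, so one is at least $5/12$ and one is at most $-5/12$. The norm is then at least $|c|+5/12$.

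*Wires.* Item number $j$ gets a *column* of points $(6j,b,1+2\eta)$, for consecutive integers $b$. They have class 1 for even $b$ and class 2 for odd $b$. Rule number $i$ gets a *row* of points $(a,4i,0)$, extending between the outermost columns of its items. Each column extends just across the rows of its own group and the preceding one, except that the root column starts at $b=0$.

The row of a unary rule uses integer $a$, with class 2 at even $a$ and class 1 at odd $a$. The row of $e'\Rightarrow\{f',g'\}$ has two halves. The left half runs from column $f'$ to column $e'$ in the same way. The right half starts one unit further on and reaches column $g'$ in six steps of length $5/6$. Its classes alternate, with class 2 at both ends. The two adjacent friends at the gap are the *break points*. Wherever a row crosses a column, the two opposite points are enemies at distance $1+2\eta$.

For a rule $e\Rightarrow F$, the *receivers* are the point of its row opposite column $e$, and the points of the columns in $F$ opposite its row. Every wire point gets an *anchor* of its own class, displaced in the third coordinate away from the other plane of wires. The displacement is $1+3\eta$ for receivers and $1+\eta$ otherwise.

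There are $O(LM)$ wires of $O(M)$ points each. By the norm bounds above, the only other points within $1+4\eta$ of a wire point are its anchor, its neighbors on its line, and its opposite point, if it has one.

*Consistent sets obey the rules.* Suppose a wire point other than a break point has a selected neighbor. That neighbor is an enemy, and the point has no other friend as close, so the point is selected. Hence each column and each unary row is selected entirely or not at all. Selecting a break point selects its half row.

Similarly, if the point opposite a receiver is selected, the anchor is too far away to help. The receiver must then be selected or, if it is a break point, one of the two break points must be. So selecting column $e$ forces a column of $F$.

*Closed sets give tame sets.* Select all anchors and the columns of the closed set. Select a unary row or a half row exactly when its target column is selected. Consider an unselected wire point. Its enemy neighbors are unselected. A selected enemy can be as close as its anchor only if the point is a receiver whose opposite point is selected. By closedness this happens only at a break point whose partner, at distance 1, is selected. In all cases the nearest centroid is a friend, and at most three enemies are as close.

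*Forcing the root.* Every distance comparison used above is strict, so it survives small perturbations. Let $X_0$ be the end of the root column at $b=0$, and let $X_1$ be its neighbor. Perturb the other points along rays from $X_0$ to make their distances from $X_0$ distinct. Add an enemy $X_0'$ of $X_0$ very close to it, on the ray from $X_1$ through $X_0$ and beyond $X_0$.

If neither $X_0$ nor $X_0'$ is selected, they have the same unique nearest centroid, which is impossible. Selecting $X_0'$ forces $X_0$. So $X_0$ is always selected. It still forces the root column, since $X_0'$ is farther from $X_1$. Add $X_0'$ to the tame sets above, and take $X_e$ to be any point of column $e$. □

**A staged graph.** For large $s$ put
$$t=3s,\quad d=32t,\quad w=50d^2,\quad \epsilon=1/48,\quad n=w^2(d+1),\quad m=n^{10}.$$
The graph has $L$ *stages*, each consisting of $d+1$ layers of $w$ *nodes*. A node is a directed path $v_1\to\dots\to v_w$, and $v_1$ is the head of its vertices. Vertex $v_i$ also has an arc to the head of node $i$ in the next layer, if there is a next layer. The last layer of a stage is followed by the first layer of the next stage. Thus a stage has $n$ vertices. The heads in its first layer are its *entrances*, numbered $1,\dots,w$.

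A 0/1 assignment to the vertices is a *marking*. A vertex is *stuck* if it is marked and has no marked out-neighbor. A node *points to $i$* if exactly $v_1,\dots,v_i$ are marked, and it is *idle* if none of its vertices is marked.

**The training set.** The items are the root, the pairs $(v,a)$ with $v$ a vertex and $a\in[m]$, and the triples $(v,a,\beta)$, where $\beta$ maps the out-neighbors of $v$ to $[m]$. The rules are:

- root $\Rightarrow\{(u,a):a\in[m]\}$, for each entrance $u$ of stage 1;
- $(v,a)\Rightarrow\{(v,a,\beta):\text{all }\beta\}$;
- $(v,a,\beta)\Rightarrow(v',\beta(v'))$, for each out-neighbor $v'$ of $v$.

Grouping by stages gives $M=O(nm^3)$. Lemma 3.1 then gives a training set of $O(Ls^{310})$ points.

Each $x\in\Omega^L$ defines a closed set, consisting of the root and all pairs and triples that agree with $x$. Let $S_x$ be a corresponding tame set. For a table $y$ on all stages and an entrance $u$ of stage 1, let $Q_{y,u}$ consist of the points representing:

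- the pairs $(u,a)$ with $y(u,a)=0$;
- the triples $(v,a,\beta)$ with $y(v,a)=1$ and $y(v',\beta(v'))=0$ for all out-neighbors $v'$.

This set is blocking. Indeed, a closed set avoiding the listed pairs contains some $(v,a)$ with $y(v,a)=1$. Choosing such a $v$ last in topological order yields a listed triple. Also,
$$|S_x\cap Q_{y,u}|=\mathbf 1[u\text{ is unmarked in }y_x]+\#\{\text{stuck vertices of }y_x\}. \tag{4}$$

**Measures on one stage.** For $u,i,k\in[w]$, define a distribution $P_k^{u,i}$ on markings of a stage. Order each layer independently at random, with node $u$ first in the first layer. For each rank $j\le k$, the node of rank $j$ in each layer points to the node of rank $j$ in the next layer, and in the last layer it points to $i$. All other nodes are idle. This gives $k$ disjoint paths, one of which starts at $u$.

We extrapolate these distributions to $k=0$, which is a dual form of an argument in [12]. Suppose a polynomial $g$ of degree at most $d$ is bounded by 1 in absolute value on $[w]$. Let $G$ be the maximum of $|g|$ on $[0,w]$. Markov's polynomial inequality gives $|g'|\le2d^2G/w$ there, so $G\le1+G/25$. Thus $|g(0)|\le25/24$.

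By duality, there are weights $\nu(k)$ with $\sum_k|\nu(k)|\le25/24$ and $\sum_k\nu(k)g(k)=g(0)$ for all $g$ of degree at most $d$. They sum to 1, so their negative part $\nu^-$ has mass at most $\epsilon$. Define
$$Z^u=\sum_k\nu(k)P_k^{u,1},\qquad B^{u,i}=\sum_k\big(\nu^-(k)+\epsilon/w\big)P_k^{u,i}.$$
Then $B^{u,i}$ is nonnegative with mass at most $2\epsilon$, and $Z^u\ge-B^{u,1}$ pointwise. Let $\Delta$ be the unit mass at the empty marking.

**Lemma 3.2.**

*(a) The measure $\frac1w\sum_uZ^u$ agrees with $\Delta$ on polynomials of degree at most $d$.*

*(b) $Z^u$ vanishes on every monomial of degree at most $d$ in the 0/1 variables that contains a last layer vertex.*

*(c) Let $\sigma$ assign a full set of at most $t$ vertices. Either $\sigma$ is null for $Z^u$, or $B^{u,i}(\mathbf 1_\sigma)$ is independent of $i$ and at least $\epsilon w^{-2t-1}$.*

*(d) Suppose all later stages are unmarked. The indicator that $u$ is unmarked, and the indicator that any given vertex of the stage is stuck, are sums of indicators of assignments that are null for $Z^u$. These assignments are on full sets of at most four vertices.*

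**Proof.** We may replace the active ranks $1,\dots,k$ by a random $k$-set containing 1. For fixed orderings, a monomial is either zero or the indicator that certain ranks are active. Its expectation is therefore a polynomial in $k$ whose degree is at most that of the monomial. If $u$ is uniform, we may use an unrestricted random $k$-set, and the formula also holds at $k=0$. This proves (a).

A monomial as in (b) misses one of the first $d$ layers. Its factors before and after that layer depend on disjoint sets of orderings, so its expectation is the product of theirs. The later factor has the same expectation as when $u$ is uniform, and this polynomial vanishes at $k=0$. This proves (b).

In (c), if $\sigma$ marks a last layer vertex, it is null by (b). Otherwise, by fullness, its condition on the last layer says exactly that certain nodes are idle. Its probability is then independent of $i$. If this probability is zero for every $k$, then $\sigma$ is null. If not, fix a $k$ and orderings that realize $\sigma$. Specifying the ranks of at most $2t$ nodes guarantees $\sigma$, and has probability at least $w^{-2t}$.

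For (d), expand each event over the smallest full set containing the vertices of the stage that it mentions. Each resulting assignment either marks a last layer vertex or has probability zero under every $P_k^{u,1}$. □

## 4. Results

For $0\le j\le L$ and $i,k\in[w]$, define the following function of the marking of stages $j+1,\dots,L$:
$$\mathrm{cost}_j^{i,k}=k\cdot\mathbf 1[\text{entrance }i\text{ of stage }j+1\text{ is unmarked}]+\#\{\text{stuck vertices in these stages}\}.$$
For $j=L$ this means the constant $k$. The right side of (4) is $\mathrm{cost}_0^{u,1}$. If the marking of stage $j$ is in the support of $P_k^{u,i}$, then
$$\mathrm{cost}_{j-1}^{u,k'}=\mathrm{cost}_j^{i,k}\quad\text{for every }k'. \tag{5}$$

**Linear relaxations: proof of Theorem 1.1.** Let $L\le2^s$, and let $K$ be a linear relaxation of size $r\le2^s$. For each $x\in\Omega^L$ choose a preimage of the indicator of $S_x$ in the polyhedron. Let $a_1(x),\dots,a_r(x)\ge0$ be its slacks, and put $a_0=1$. Any signed measure $\mu$ on $\Omega^L$ with $\mu(a_0)>0$ and all $\mu(a_l)\ge0$ defines, after normalization, a point of $K$. We construct such a measure backwards through the stages.

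Fix a prefix $\xi\in\Omega^j$ and tables for the stages after $j$. Regard slacks and costs as functions of the suffix in $\Omega^{L-j}$. A *package* for $\xi$ consists of signed measures $\mu^0,\mu^1,\dots,\mu^w$ on suffixes such that:

- **(P1)** $\mu^0$ is nonnegative, has mass at most 1, and is supported on suffixes that mark no vertex.
- **(P2)** For each $a\in\{a_0,\dots,a_r\}$, we have $\mu^i(a)\ge0$ for $i\in[w]$, and $\sum_{i\in[w]}\mu^i(a)\ge\mu^0(a)$.
- **(P3)** $\mu^i(\mathrm{cost}_j^{i,k})\le2^{j-L}$ for all $i,k\in[w]$.

Its *weight* is the mass of $\mu^0$. The zero measures always form a package.

**Lemma 4.1.** *For each $j$, packages can be chosen as functions of $\xi$ and the tables after stage $j$ so that their mean weight, over uniform prefixes and tables, is at least $1-(L-j)2^{-s-1}$.*

**Proof.** For $j=L$, give the empty suffix mass 1 under $\mu^0$ and mass $1/w$ under each $\mu^i$.

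For the step from $j$ to $j-1$, fix $\xi\in\Omega^{j-1}$ and the tables after stage $j$. For $x\in\Omega$, let $(\mu_x^i)$ be the package for $(\xi,x)$, and let $\omega(x)$ be its weight. We view its measures as measures on suffixes beginning with $x$. It suffices to construct a package for $\xi$ whose mean weight over the table $y$ of stage $j$ is at least $\mathbb E\omega-2^{-s-1}$.

*Decomposition.* By (P2), for each slack $a$ we can write
$$\mu_x^0(a)=\sum_{i\in[w]}F_{a,i}(x),\qquad 0\le F_{a,i}(x)\le\mu_x^i(a).$$
Apply Lemma 2.2 to every $F_{a,i}$. Let $\Omega^\circ$ be the set on which all remainders vanish. Its complement has measure at most $(r+1)w2^{-t}\le2^{-s-2}$. Write $f^\circ=f\mathbf 1_{\Omega^\circ}$.

Let $\mathcal F$ consist of all these pieces and the constant piece 1. Form a list of the functions $f^\circ$ for $f\in\mathcal F$ and the functions $(\omega\mathbf 1_\alpha)^\circ$ for all cubes $\alpha$, each with its cube. Its length is at most $((r+1)w+2)(nm+1)^t\le m^{2t}$. None of these objects depends on $y$.

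*Correction.* Let $h^u$ be the projection of Lemma 2.4(b) for $Z^u$ and this list, and put
$$\zeta^u=(Z_y^u)^\circ-h^u .$$
This function vanishes outside $\Omega^\circ$. Whenever $y(\alpha)$ is null for $Z^u$, it is exactly orthogonal to $\omega\mathbf 1_\alpha$ and to every $f\in\mathcal F$ on $\alpha$.

Call $y$ *good* if every $f\in\mathcal F$ satisfies the conclusion of Lemma 2.3 and
$$|\langle h^u,f\rangle|\le m^{-t}\|f\|_1\ \text{ for all }u,\qquad \Big|\Big\langle\tfrac1w\sum_uZ_y^u-\Delta_y,\ f^\circ\Big\rangle\Big|\le m^{-t}\|f\|_1. \tag{6}$$
Pieces satisfy $\|f\|_2\le m^t\|f\|_1$. So the first condition holds if all $\|h^u\|_2\le m^{-2t}$. For the second, Lemma 3.2(a) lets us apply Lemma 2.4(a) to $\frac1w\sum_uZ^u-\Delta$. By Markov's inequality, $y$ fails to be good with probability at most
$$m^{2t}2^{-n^7}+36w\,m^{6t-d/4}+9m^{6t-d/2}\le2^{-s-2}.$$
If $y$ is not good, use the zero package. Assume from now on that it is good.

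*Two inequalities.* We claim that for every $f\in\mathcal F$ and $i\in[w]$,
$$\langle\zeta^u+4B_y^{u,i},f\rangle\ge0\ \text{ for all }u,\qquad \frac1w\sum_u\langle\zeta^u+4B_y^{u,i},f\rangle\ge\langle\Delta_y,f^\circ\rangle. \tag{7}$$
Let $f$ lie on the cube $\alpha$ fixing $I$, and put $\sigma=y(\alpha)$. If $\sigma$ is null for $Z^u$, the first inequality follows from exact orthogonality. Otherwise, by Lemma 3.2(c), the number
$$b_u=2^{|I|}B^{u,i}(\mathbf 1_\sigma)\|f\|_1$$
is independent of $i$, and $b_u/w\ge m^{-t}\|f\|_1$. Lemma 2.3 gives $4\langle B_y^{u,i},f\rangle\ge2b_u$. Since $Z^u\ge-B^{u,1}$ and $0\le f^\circ\le f$, it also gives
$$\langle\zeta^u,f\rangle\ge-\langle B_y^{u,1},f\rangle-b_u/w\ge-2b_u .$$
This proves the first inequality.

For the second, suppose $\sigma$ is not null for some $Z^u$. That $u$ alone contributes at least $2b_u/w$ through its $B$ term, which covers the two errors in (6). If $\sigma$ is null for every $Z^u$, then $\Delta(\mathbf 1_\sigma)=0$ by Lemma 3.2(a). The right side is then zero, and the first inequality suffices.

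*The new package.* Put $\rho=\langle\Delta_y,1\rangle$, which is at least $1/2$ by Lemma 2.3. Define
$$\mu^0=\frac1\rho\,\mathbb E_x\big[\Delta_y^\circ(x)\,\mu_x^0\big],\qquad \mu^u=\frac1{\rho w}\,\mathbb E_x\Big[\zeta^u(x)\,\mu_x^0+4\sum_iB_y^{u,i}(x)\,\mu_x^i\Big].$$
Property (P1) is immediate. The remainders vanish on the support of $\zeta^u$, and $B_y^{u,i}\ge0$. Hence
$$\rho w\,\mu^u(a)\ge\sum_i\ \sum_{f\text{ a piece of }F_{a,i}}\langle\zeta^u+4B_y^{u,i},f\rangle ,$$
and (7) gives both parts of (P2).

For (P3), Lemma 3.2(d) shows that $x\mapsto\mu_x^0(\mathrm{cost}_{j-1}^{u,k})$ is a linear combination of functions $\omega\mathbf 1_\alpha$ with $y(\alpha)$ null for $Z^u$. The $\zeta^u$ term therefore contributes exactly zero. For the other terms use (5), the inductive bound, and $\langle B_y^{u,i},1\rangle\le3\epsilon$. This gives
$$\mu^u(\mathrm{cost}_{j-1}^{u,k})\le\frac2w\cdot4w\cdot3\epsilon\cdot2^{j-L}=2^{j-1-L}.$$

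Finally, the new weight is the average of $\omega^\circ$ over $\{x:y_x=0\}$. For a random $y$ conditioned on this set being nonempty, a uniform element of it is uniform in $\Omega$, by symmetry. The set is nonempty for good $y$, and $0\le\omega\le1$. So the mean weight is at least
$$\mathbb E\omega^\circ-\Pr[y\text{ is not good}]\ge\mathbb E\omega-2^{-s-1}.\qquad\square$$

At $j=0$, Lemma 4.1 gives a table $y$ and a package of weight at least $1/2$. By (P2) for $a_0$, some $\mu^u$ has mass at least $1/(2w)$. Normalizing it gives $\delta\in K$, and (4) and (P3) give
$$\delta(Q_{y,u})\le2w\,2^{-L}.$$
We can take $L=\Theta(N/s^{310})$ with at most $N$ points, and then $L\le2^s$. For $c=312$, $N\ge s^c$ and large $s$, the bound is at most $2^{-N/s^c}$. This proves Theorem 1.1. □

**Semidefinite relaxations: proof of Theorem 1.2.** Take $L=s$, so that there are at most $s^{312}$ points for large $s$. Define signed measures $\Phi_j^u$ on markings of the stages after $j$. Let $\Phi_L^u$ be the unit mass, and put
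$$\Phi_{j-1}^u=Z^u\otimes\Delta+\frac1w\sum_iB^{u,i}\otimes\Phi_j^i ,$$
where $\Delta$ now refers to all stages after $j$. By induction these measures have total variation at most 2. Lemma 3.2(d) and (5) give
$$\Phi_0^u(\mathrm{cost}_0^{u,1})\le w(2\epsilon)^L. \tag{8}$$

**Lemma 4.2.** *Every polynomial $q$ of degree at most $d/2$ satisfies $\Phi_j^u(q^2)\ge0$ and $\frac1w\sum_u\Phi_j^u(q^2)\ge q(0)^2$.*

**Proof.** The case $j=L$ is trivial. Assume both claims for $j$. In the definition of $\Phi_{j-1}^u$, the second summand is nonnegative on $q^2$. So Lemma 3.2(a) gives the second claim for $j-1$.

For the first claim, consider $w$-tuples of polynomials of degree at most $d/2$ in the stages after $j$. Give them the seminorm $(\frac1w\sum_i\Phi_j^i(g_i^2))^{1/2}$. By induction, the functional $(g,\dots,g)\mapsto g(0)$ has norm at most 1. By the Hahn–Banach theorem it extends to a functional $\Lambda$ of norm at most 1 on all tuples.

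For a marking $z$ of stage $j$ in the support of $B^{u,1}$, let $z^i$ be obtained by redirecting its non-idle last layer nodes to $i$. This map carries $B^{u,1}$ to $B^{u,i}$. Put
$$\tilde q(z)=\Lambda\big(q(z^1,\cdot),\dots,q(z^w,\cdot)\big).$$
Expand $q$ in monomials of stage $j$. A monomial without last layer vertices contributes equally to $\tilde q(z)$ and to $q(z,0)$. Any other monomial, evaluated at $z^i$, equals a constant depending on $i$ times the monomial in $z$ obtained by replacing its last layer vertices by their heads.

On this support, which contains that of $Z^u$, the difference $\tilde q-q(\cdot,0)$ is thus a combination of monomials of degree at most $d/2$ containing last layer vertices. Lemma 3.2(b) now gives
$$Z^u\big(q(\cdot,0)^2\big)=Z^u(\tilde q^2)\ge-B^{u,1}(\tilde q^2)\ge-\frac1w\sum_i(B^{u,i}\otimes\Phi_j^i)(q^2).$$
This is the first claim. □

Taking $q=1$ in the lemma and using $Z^1(1)=1$ shows that $\Phi_0^1$ has mass at least 1.

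Suppose a semidefinite relaxation $K$ of size $r\le2^s$ satisfies $\delta(Q_{y,1})\ge2^{-s}$ for all $y$ and all $\delta\in K$. Restrict to the smallest face of the PSD cone containing its defining slice, so that the slice is strictly feasible. By semidefinite duality, an affine function that is nonnegative on the slice has the form $U\mapsto\operatorname{Tr}(UV)+b$ there, with $V$ PSD and $b\ge0$. This is the usual factorization argument [23].

By (4), the function $f=\mathrm{cost}_0^{1,1}-2^{-s}$ therefore has a factorization $f(y_x)=\operatorname{Tr}(U_xV_y)$ of order at most $r+1$. Apply Lemma 2.5 with $\ell=sn\le n^2$, $F=\ell+1$ and $k=d/2=48s$. Together with Lemma 4.2 and (8), it gives
$$-6(2^s+1)(\ell+1)2^{-48s}\le\Phi_0^1(f)\le w\,24^{-s}-2^{-s}.$$
Since $\ell$ and $w$ are polynomial in $s$, this is false for large $s$. This proves Theorem 1.2. □

## 5. Conclusion

The linear programs of Dao *et al.* can be rounded at threshold $2^{-N}$, followed by pruning. For every fixed $\epsilon>0$, no polynomial size linear relaxation chosen independently of the costs raises this to $2^{-N^{1-\epsilon}}$ in the worst case, even with two classes and three descriptors. Larger neighborhoods, further valid inequalities and auxiliary variables are all covered.

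These statements are asymptotic. The constant $c$ is large, and we make no claim about particular chemical data sets. It remains open whether the semidefinite bound can also be brought to $2^{N^{1-o(1)}}$, and what happens with two descriptors.
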